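\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Mob}{\mathbb{M}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{Optimality of the Wiener architecture among isotropic classical and quantum reservoirs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
This work asks whether a deep or nonlinear quantum reservoir can outperform a Wiener architecture, that is, a bank of random linear filters with a static readout. We answer the question for isotropic reservoirs. In these, an input vector passes through a Haar or Gaussian random mask and then through an arbitrary processor, whose dynamics and measurement do not depend on the mask. If the measurement record carries $b$ nats, we prove that $O((b+1)/\varepsilon)$ random linear filters, together with the norm of the input, attain the mean-square error of the reservoir up to $\varepsilon$. This holds for every input distribution and every bounded target, whatever the depth and Hilbert-space dimension of the processor, and the linear dependence on $b$ is optimal. At fixed accuracy, a measured qubit or a photon of coherent input light is therefore worth $O(1)$ classical filters. A second theorem covers processors with finite memory, given a Gaussian mask and input noise. Both theorems compare unrestricted readouts, with errors averaged over the mask. The main proof rests on a maximum principle on the M\"obius group of the sphere.
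\end{abstract}

\maketitle

\section{Introduction}

Reservoir computing (RC) \cite{jaeger,maass} processes a time series with a fixed, usually random, dynamical system and fits only a readout. Its quantum version (QRC) \cite{fujii,mujal21} is motivated largely by the size of Hilbert space. A few qubits or nonlinear optical modes are expected to supply features that would otherwise require a very large classical reservoir.

The oldest competitor is the Wiener architecture: linear filters followed by a static nonlinearity. It is universal for fading-memory systems \cite{boyd}. Nokkala \emph{et al.}\ \cite{nokkala21} and Benavoli and Binder \cite{bb} carried it over to linear quantum networks. The latter work draws the filters at random and ends by asking what a quantum architecture can gain over the classical one. As a candidate, it suggests inserting further quantum layers and measuring only before the readout. Universality cannot decide this question, because both sides are universal. What matters is size. Is there a task that a small random quantum reservoir solves, but that needs many random linear filters?

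Two obstacles stand in the way of an answer:
\begin{itemize}
\item Capacity bounds \cite{dambre,hu,kim} control a sum over an orthonormal family of targets. They leave a reservoir free to spend its capacity on a target that linear filters miss.
\item A nonlinear reservoir can be arbitrarily sensitive to its input. It need not have a small Lipschitz constant or a short Volterra expansion.
\end{itemize}
We overcome both for reservoirs whose input weights are isotropic and independent of the rest of the device. The contributions are the following.
\begin{itemize}
\item Suppose that each output is computed from one masked input vector, and that the record carries $b$ nats. Then $d$ random linear filters and the input norm have mean-square error at most $C(b+1)/d$ above that of the reservoir, on every task with a bounded target (Theorem~\ref{th:main}). The constant $C$ is absolute. The theorem also allows noise on the filters.
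\item For quantum processors, $b$ is bounded by the number of measured qubits, or by twice the number of photons in a coherent input (Corollary~\ref{co:quantum}). The dimension of the Hilbert space does not enter otherwise.
\item If the processor remembers $L$ masked vectors, the mask is Gaussian and the masked input is noisy, a similar bound holds. The filters are then read at $L$ times, together with the $L\times L$ kernel matrix of the input (Theorem~\ref{th:memory}).
\item Order $b$ filters are necessary (Proposition~\ref{prop:tight}). The hypothesis on the measurement is also necessary, since a measurement tuned to the mask and the task can be exponentially better than any isotropic reservoir (Proposition~\ref{prop:trained}).
\end{itemize}
These results concern the information available to the readout. They do not bound the cost of training it, and they do not cover a reservoir on tasks aligned with its own input basis.

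\section{Background and Preliminaries}

This section fixes the two architectures to be compared and states two properties of random linear filters. All proofs are in Appendix~\ref{app:proofs}. We write $\Sp$ for the unit sphere of $\R^n$, $B(c,r)$ for a closed Euclidean ball and $\|\cdot\|$ for the Frobenius norm. The letter $C$ denotes absolute constants, which may change between occurrences.

\subsection{Tasks and the Wiener architecture}

Let $x=x(t)\in\R^n$ be a fixed summary of the input history at time $t$. We assume $n\geq6$ throughout. For instance, $x$ may hold the last $n$ samples of the input, or the responses of $n/2$ damped oscillators to it.

\begin{definition}[Task and risk]
A task is a joint law of $x$ and a scalar or vector target $o$ with $|o|\leq1$. The risk of data $\D$ is the error of the best readout,
\begin{equation}
\risk(\D)=\E\big|o-\E[o\mid\D]\big|^2 .
\end{equation}
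\end{definition}

\begin{definition}[Wiener architecture]
The Wiener architecture with $d$ blocks and relative noise $\sigma\in[0,1]$ passes to its readout the norm $|x|$ and the outputs
\begin{equation}
y_j=a_j\cdot x+\sigma|x|\,\xi_j,\qquad j=1,\dots,d,
\end{equation}
where $a_j\sim N(0,I_n)$ and $\xi_j\sim N(0,1)$ are independent of each other and of the task. The readout knows the $a_j$. We denote its risk by $\risk_W(d,\sigma)$.
\end{definition}

When $x$ consists of oscillator responses, $a_j\cdot x(t)$ is the output of a linear time-invariant block with Gaussian coefficients. Up to normalisation, this is the classical bank of \cite[Prop.~2]{bb}. The number $|x|^2$ is the diagonal of its inner kernel.

\subsection{Isotropic reservoirs}

\begin{definition}[Isotropic reservoir]
\label{def:iso}
A mask $G$ is either a Haar-distributed element of $O(n)$, or a matrix with $n$ columns, any number of rows and independent $N(0,1)$ entries. It is independent of the task variables. A processor is any Markov kernel $W$ with values in a standard Borel space. The reservoir produces the record $M\sim W(\cdot\mid Gx)$, and its risk is $\risk(G,M)$. Its information, in nats, and its sensitivity are
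\begin{equation}
b=I\big(Gx;M\bigm||x|\big),\qquad
\varpi(t)=\E_x\sup_{x'}\E_G\,\mathrm{TV}\big(W(\cdot\mid Gx),W(\cdot\mid Gx')\big),
\end{equation}
where the supremum is over $|x'|=|x|$ with $|x'-x|\leq t|x|$.
\end{definition}

The kernel $W$ absorbs everything between the mask and the readout: the encoding, any number of quantum layers, ancillas, measurement back-action, feedback and repeated shots. It may be designed with the task in mind, but it must not depend on $G$. Its own random parameters can be included in $M$. The readout knows $G$, because it is trained on the realised device.

\begin{remark}
Definition~\ref{def:iso} covers three situations.
\begin{itemize}
\item A random Gaussian filter bank of any width, followed by arbitrary memoryless quantum layers and a measurement.
\item A quantum extreme learning machine with isotropic input weights, or a recurrent reservoir that is reset and driven with the masked window for each output, as in the rewinding protocol \cite{mujal23}.
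\item Any fixed reservoir with memory $n$, with no mask at all, on a task in general position. Indeed, for Haar $G$, the number $\risk(G,M)$ is the average risk of $W$ over the rotated tasks $(Gx,o)$.
\end{itemize}
\end{remark}

\subsection{Localisation and pinning by linear filters}

\begin{definition}[Spread law]
Put $\theta=1/800$. A law $\pi$ on $\Sp$ is $k$-spread in $B(c,r)$, where $c\in\Sp$, if it is supported in that ball and every ball of radius $\theta r$ has mass at most $e^{-5k}$.
\end{definition}

An arbitrary input law can have structure at many scales. The first lemma shows that $O(k)$ filters either locate the input up to their noise level, or place it in a region where it is spread.

\begin{lemma}
\label{lem:loc}
Let $x$ have any law on $\Sp$, let $k\geq1$ and $0<\sigma\leq1$, and let $y=Ax+\sigma\xi$ be the outputs of $10k$ blocks. There exist balls $B(c_i,r_i)$ with $c_i\in\Sp$, an index $I$ computed from $(A,y)$, and an event $\mathcal G$ determined by $(x,A,\xi)$ with $\Pr[\mathcal G]\geq1-2/k$, with the following property. Whenever $\Pr[\mathcal G,I=i]>0$, the law of $x$ given $\mathcal G$ and $I=i$ is supported in $B(c_i,r_i)$, and either $r_i<400\sigma$ or this law is $k$-spread in $B(c_i,r_i)$.
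\end{lemma}

Inside a ball $B(c,r)$ we use the rescaled variables and data
\begin{equation}
\label{eq:z}
\delta=\frac{x-c}{r},\qquad z_j=a_j\cdot\delta+\xi_j,\qquad \D_j=(a_i,z_i)_{i\leq j}.
\end{equation}
The second lemma shows that these data remove the correlation of any fixed function with $\delta$ and $|\delta|^2$.

\begin{lemma}
\label{lem:pin}
Let $x\in B(c,r)$ have any law, and let $\mu_j$ be its posterior given $\D_j$. For every square-integrable vector-valued function $V(x)$,
\begin{equation}
\sum_{j\geq0}\E\big\|\Cov_{\mu_j}\big(V,(\delta,|\delta|^2)\big)\big\|^2\leq16\,\E|V|^2 .
\end{equation}
\end{lemma}

\section{Main results}

First, we compare the two architectures when the processor sees one masked vector per output. Second, we treat processors that remember earlier masked vectors.

\subsection{Optimality of the Wiener architecture}

The core of the argument is the case of a spread input.

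\begin{proposition}
\label{prop:spread}
Assume that the law of $x$ is $k$-spread in $B(c,r)$, with $k\geq1$. Then, for every target with $|o|\leq1$ and every isotropic reservoir,
\begin{equation}
\risk(\D_k)\leq\risk(G,M)+C\,\frac{b+1}{k}.
\end{equation}
\end{proposition}

The proof deforms the reservoir in two ways. A M\"obius map of the sphere, known to the readout, contracts the input towards a point. Heat flow blurs the processor. After an infinite amount of either deformation the record is useless. We show that the performance of the reservoir satisfies a parabolic inequality in these two variables. Its error term is the Fisher information of the blurred processor, divided by $k$. That Fisher information may be unbounded, but its integral along the heat flow is at most $b+1$. A maximum principle then gives the result, with no regularity assumption on $W$.

Combining Proposition~\ref{prop:spread} with Lemma~\ref{lem:loc} removes the assumption on the input.

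\begin{theorem}
\label{th:main}
There is an absolute constant $C$ such that, for every task, every isotropic reservoir, every $d\geq1$ and every $\sigma\in[0,1]$,
\begin{equation}
\label{eq:main}
\risk_W(d,\sigma)\leq\risk(G,M)+C\,\frac{b+1}{d}+4\varpi(400\sigma).
\end{equation}
In particular, $\risk_W(d,0)\leq\risk(G,M)+C(b+1)/d$.
\end{theorem}

\begin{remark}
The filter bank in \eqref{eq:main} depends on neither the task nor the reservoir. Only its readout changes. The last term shows that the result does not rely on storing unlimited information in real numbers: the filters only need a precision at which the reservoir itself is stable. The constant produced by the proof is very large and has not been optimised, so \eqref{eq:main} is a statement about scaling.
\end{remark}

The information $b$ is controlled by the physical resources of a quantum processor.

\begin{corollary}
\label{co:quantum}
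Consider an isotropic reservoir with a quantum processor of any size and depth, and let $0<\varepsilon\leq1$.
\begin{enumerate}
\item If the record consists of $n_q$ bits, or is the outcome of any measurement of $n_q$ qubits, then $b\leq n_q\ln2$.
\item If the record consists of the sample means of $n_r$ two-valued observables, each over $n_s$ shots, then $b\leq n_r\ln(n_s+1)$.
\item If the input reaches the processor only through the multimode coherent state with real amplitude vector $Gx$, and $N=\E|Gx|^2$ is its mean photon number, then $b\leq2N$ and $\varpi(t)\leq\sqrt N\,t$.
\end{enumerate}
A noiseless Wiener architecture therefore attains the risk of the reservoir up to $\varepsilon$ on every task, with $O(n_q/\varepsilon)$, $O(n_r\ln(n_s+1)/\varepsilon)$ and $O((N+1)/\varepsilon)$ blocks, respectively. In the third case it tolerates noise $\sigma=\varepsilon/(C\sqrt{N+1})$.
\end{corollary}

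\begin{remark}
An isotropic $q$-qubit reservoir measured $n_s$ times is thus matched by $O(qn_s)$ classical filters at fixed accuracy, although its operator space has dimension $4^q$. This does not say that its record can be simulated classically. It says that the record is no more useful for predicting any bounded target.
\end{remark}

\subsection{Processors with memory}

Let $X\in\R^{n\times L}$ have columns $x(t),\dots,x(t-L+1)$, and let $\Sigma=X^\top X$ be its kernel matrix. A task is now a joint law of $X$ and $o$, with $|o|\leq1$ and, as a normalisation, $\Tr\Sigma\leq1$. We take a Gaussian mask, the same at all times, and a record
\begin{equation}
\label{eq:rec}
M\sim W\big(\cdot\mid GX+\sqrt\eta\,\Xi\big),\qquad b=I\big(GX+\sqrt\eta\,\Xi;M\bigm|\Sigma\big).
\end{equation}
Here $\Xi$ has independent $N(0,1)$ entries and is unknown to the readout. This describes an online recurrent reservoir with memory $L$ and Gaussian input weights. It also describes a random filter bank followed by dynamical quantum layers of total memory $L$.

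\begin{theorem}
\label{th:memory}
Assume \eqref{eq:rec} with $0<\eta\leq1$. Let $\D$ consist of $\Sigma$, the coefficients $a_1,\dots,a_d$ of $d$ random filters, and their outputs $X^\top a_j\in\R^L$ at the last $L$ times. Then, for every task and every processor,
\begin{equation}
\risk(\D)\leq\risk(G,M)+\frac{144\,b}{\eta^2d}.
\end{equation}
\end{theorem}

\begin{remark}
Theorem~\ref{th:memory} needs the input noise, and it gives the linear architecture the $L(L+1)/2$ quadratic features in $\Sigma$. It is informative when $L$ is small compared with $n$. Its bound does not depend on $n$, on the width of the mask or on the size of the processor.
\end{remark}

\section{Connection to previous work}

Benavoli and Binder \cite{bb} show that linear quantum networks can realise classical impulse responses, and they compute the kernels induced by random networks. Theorems~\ref{th:main} and \ref{th:memory} address their closing question for the random bank with Gaussian coefficients. Under the hypotheses above, further quantum layers save at most a constant factor in the number of filters, relative to the information that is read out. In Theorem~\ref{th:memory} this factor depends on the noise level.

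Earlier limits on reservoirs mainly concern linear readouts. Dambre \emph{et al.}\ \cite{dambre} bound the total information processing capacity by the number of observables. Hu \emph{et al.}\ \cite{hu} include sampling noise, and Kim, Bang and Kim \cite{kim} relate linear capacity to the operator directions that a measurement resolves. Nokkala, Centrone and Arzani \cite{nca} bound the delay-resolved capacity of linear reservoirs. These results do not compare a nonlinear reservoir with a linear one task by task.

Theorem~\ref{th:main} can also be read as a statement about one-way communication. One party holds $Gx$ and sends $M$, while the other holds $G$ and must estimate $o$. The theorem says that a Gaussian linear sketch, together with the norm, is optimal up to constants for every such rotation-invariant problem. Optimality of linear sketches is known for very long turnstile streams \cite{lnw}, and over $\mathbb F_2^n$ for protocols with order $n$ players \cite{hly}. The two-player question over $\mathbb F_2^n$ was raised in \cite{kmsy}. Lower bounds for particular rotation-invariant problems are also known, for example for the vector-in-subspace problem \cite{raz,kr,gs}. We are not aware of an earlier comparison that holds for all input laws and targets.

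Several tools are borrowed. Lemma~\ref{lem:pin} is a version of the pinning lemma \cite{montanari,eldan}. The greedy construction in Lemma~\ref{lem:loc} adapts the density-restoring partition of \cite{gpw} to Euclidean balls. The path in the proof of Theorem~\ref{th:memory} is modelled on the interpolation used for generalised linear models in \cite{barbier}. To our knowledge, the maximum principle on the M\"obius group is new in this setting.

\section{Benchmark tasks}

Two explicit tasks show where Theorem~\ref{th:main} is sharp.

\textit{Reconstruction:} The input $x$ is uniform on $\Sp$ and the target is $o=x$.

\begin{proposition}
\label{prop:tight}
On the reconstruction task there is an isotropic reservoir with $b\leq(n/2)\ln2$ such that $\risk_W(d,0)\geq\risk(G,M)+1/4$ for all $d\leq n/4$.
\end{proposition}

At fixed accuracy, the number of blocks in Theorem~\ref{th:main} therefore cannot be $o(b)$.

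\textit{Subspace classification:} Let $n=2^q$ with $q\geq3$. The target $o=\pm1$ is a fair sign. According to its value, $x$ is uniform on the unit sphere of the first or of the last $n/2$ coordinates.

\begin{proposition}
\label{prop:trained}
On the subspace task every isotropic reservoir satisfies
\begin{equation}
\risk(G,M)\geq1-C\big((b+1)^2/n\big)^{1/3}.
\end{equation}
In contrast, for a Haar mask, one $q$-qubit state with amplitudes $Gx$ gives zero risk if the measurement may depend on $G$.
\end{proposition}

\begin{remark}
Exponential separations of this type are known in communication complexity \cite{raz,gkkrw,kr,gs}. Here the lower bound follows from Theorem~\ref{th:main} and a calculation for linear filters alone. For QRC it locates the advantage. With a tuned measurement, $q$ qubits and one shot suffice. With a fixed measurement, risk $1/2$ requires $\Omega(2^{q/2})$ measured qubits in total, whatever the encoding and the dynamics.
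\end{remark}

\section{Conclusions}

We have shown that the Wiener architecture, supplemented with the input norm, is optimal up to a constant factor among isotropic reservoirs that process one masked vector per output. For each bounded target, a record of $b$ nats is no more useful than $O(b+1)$ random linear filters at fixed accuracy. A corresponding statement holds for finite memory, with a Gaussian mask and input noise. A large Hilbert space therefore gives such a reservoir no more than a constant-factor advantage in the information it offers to the readout. A larger advantage has to come from a structured input coupling, a trained measurement, a simpler readout, or a resource that we have not counted, such as input power.

Future work -- It would be useful to know whether the additive error in Theorem~\ref{th:main} vanishes once $d$ exceeds a fixed multiple of $b+1$, and to find the correct dependence on $\eta$ in Theorem~\ref{th:memory}. A further problem is to identify the optimal architecture when the only symmetry of the reservoir is translation in time.

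\appendix

\section{The M\"obius group of the sphere}
\label{app:mob}

The Lorentz transformations of $\R^{1+n}$ that preserve the direction of time act on the rays of the light cone, and hence on $\Sp$. We denote this group by $\Mob$. It contains $O(n)$. Its Lie algebra has a basis of boosts $B_i$ and rotations $K_{ii'}$, $i<i'$. These act on $\Sp$ as the vector fields $e_i-x_ix$ and $x_ie_{i'}-x_{i'}e_i$. We declare this basis orthonormal and use the following standard facts (see \cite{knapp} for the Cartan decomposition).
\begin{enumerate}
\item[(M1)] As operators on functions on $\Sp$, $\sum_iB_i^2=\sum_{i<i'}K_{ii'}^2=\Delta$, the spherical Laplacian. In the enveloping algebra, each of the two sums is invariant under conjugation by $O(n)$.
\item[(M2)] Every $\gamma\in\Mob$ equals $O_1\beta_sO_2$, with $O_1,O_2\in O(n)$, $\beta_s=\exp(sB_1)$ and $s=s(\gamma)\geq0$. The sets $\{s\leq s_0\}$ are compact. The adjoint action of $O(n)$ is orthogonal, and $\Ad\beta_s$ is symmetric with eigenvalues $1,e^{s},e^{-s}$. Hence $\Ad\gamma^{-1}$ has operator norm $e^s$.
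\item[(M3)] The map $\beta_s$ multiplies tangent lengths at $x$ by $(\cosh s+x_1\sinh s)^{-1}\leq2e^{-s}/(1+x_1)$. Moreover, $\beta_sx\to e_1$ as $s\to\infty$, for $x\neq-e_1$.
\end{enumerate}
For uniform $x$, the variable $(1+x_1)/2$ has the Beta law with both parameters $(n-1)/2$. Thus $\E(1+x_1)^{-2}=(n-2)/(n-5)\leq4$. By (M3), the mean squared stretch of $\beta_s$ is at most $16e^{-2s}$.

\section{Proofs}
\label{app:proofs}

We begin with three reductions.

First, put $F(x)=\E[o\mid x]$, so that $|F|\leq1$. All data considered are conditionally independent of $o$ given $x$. Hence $\risk(\D)=\E|o|^2-\E|\E[F\mid\D]|^2$. Independent randomness does not help a readout.

Second, in Proposition~\ref{prop:spread} and Theorem~\ref{th:main} it suffices to treat a Haar mask. A Gaussian mask has the law of $G_0O$, with $G_0$ Gaussian and $O$ Haar and independent. Let a new processor map $w$ to the pair $(G_0,M)$, with $M\sim W(\cdot\mid G_0w)$. With mask $O$, it has no larger risk and the same sensitivity. Its information is $I(Ox;M\mid G_0,|x|)\leq I(G_0Ox;M\mid|x|)=b$.

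Third, in Proposition~\ref{prop:spread} and Theorem~\ref{th:memory} we may assume that $M$ takes finitely many values. Quantising $M$ does not increase $b$. Along increasing finite partitions that generate the $\sigma$-algebra, the risk converges by martingale convergence.

\paragraph{Proof of Lemma \ref{lem:loc}}
Put $\ell=5k$ and $K=2\ell$, and let $\pi^{(1)}$ be the law of $x$. Given $\pi^{(i)}\neq0$, choose $c_i\in\Sp$ and $\rho_i\in[\sigma,2]$ to maximise $\pi^{(i)}(B(c,\rho))\rho^{-\ell}$. The maximum exists by upper semicontinuity. Let $h_i=\pi^{(i)}(B(c_i,\rho_i))$, and let $\pi^{(i+1)}$ be the restriction of $\pi^{(i)}$ to the complement of this ball. Comparison with $\rho=2$ gives $h_i\geq(\sigma/2)^\ell\pi^{(i)}(\Sp)$, so $\sum_ih_i=1$. By maximality,
\begin{equation}
\label{eq:frost}
\pi^{(i)}(B(c,\rho))\leq h_i(\rho/\rho_i)^\ell\qquad\text{for all }c\in\Sp,\ \rho\geq\sigma .
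\end{equation}
Let $i(x)$ be the index of the first ball that contains $x$. The law of $x$ restricted to the event $i(x)\geq i$ is $\pi^{(i)}$.

Say that $i$ passes if $|y-Ac_i|^2\leq8K\rho_i^2$. Let $I$ be the first index that passes, or $1$ if there is none. Given $x$, the vector $y-Ac_i$ has law $N(0,(|x-c_i|^2+\sigma^2)I_K)$. We use the Chernoff bounds $\Pr[\chi_K^2\geq4K]\leq e^{-0.8K}$ and $\Pr[\chi^2_K\leq tK]\leq(et)^{K/2}$. They show that $i(x)$ fails to pass with probability at most $e^{-8k}$, and that any given $i$ passes with probability at most $(5\rho_i/|x-c_i|)^K$.

Put $r_i=100\rho_i$. Split the region $|x-c_i|>r_i$ into dyadic shells and use \eqref{eq:frost}. The probability that some $i\leq i(x)$ passes while $|x-c_i|>r_i$ is at most
\[
\sum_ih_i\sum_{t\geq0}(200\cdot2^t)^\ell\Big(\frac{5}{100\cdot2^t}\Big)^{2\ell}
=\sum_{t\geq0}2^{-(t+1)\ell}\leq2^{1-\ell}.
\]
Let $\mathcal G_0$ be the event that neither of these two failures occurs. On it, $I\leq i(x)$ and $x\in B(c_I,r_I)$. Put $q_i=\Pr[\mathcal G_0,I=i]$ and $\mathcal G=\mathcal G_0\cap\{q_I\geq h_I/k\}$. Then
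\[
\Pr[\mathcal G]\geq1-e^{-8k}-2^{1-5k}-1/k\geq1-2/k .
\]
Given $\mathcal G$ and $I=i$, the law of $x$ is at most $k\pi^{(i)}/h_i$. Suppose that $r_i\geq400\sigma$. A ball of radius $\theta r_i=\rho_i/8$ that meets $\Sp$ lies in a ball centred on $\Sp$ of radius $\rho_i/4\geq\sigma$. By \eqref{eq:frost}, its conditional mass is at most $k4^{-5k}\leq e^{-5k}$.
\hfill\qed

\paragraph{Proof of Lemma \ref{lem:pin}}
By summing over components, we may take $V$ scalar. Let $V_j=\E[V\mid\D_j]$ and write $(a,z)=(a_{j+1},z_{j+1})$. We have $\E[az\mid x,\D_j]=\delta$ and $\E[z^2\mid x,\D_j]=1+|\delta|^2$. Therefore
\[
\Cov_{\mu_j}(V,\delta)=\E[(V_{j+1}-V_j)\,az\mid\D_j],\qquad
\Cov_{\mu_j}(V,|\delta|^2)=\E[(V_{j+1}-V_j)\,z^2\mid\D_j].
\]
For a unit vector $e$, $\E[(e\cdot a)^2z^2\mid x]=1+|\delta|^2+2(e\cdot\delta)^2\leq4$. Also $\E[z^4\mid x]\leq12$. By Cauchy--Schwarz, the squared norms of the two covariances add up to at most $16\,\E[(V_{j+1}-V_j)^2\mid\D_j]$. The martingale increments are orthogonal, so summing over $j$ proves the claim.
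\hfill\qed

\paragraph{Useful lemma}
\begin{lemma}
\label{lem:form}
Let $\mu$ be a law on $\Sp\cap B(c,r)$, where $c\in\Sp$, with mean $\bar x$ and variance $\varsigma^2=1-|\bar x|^2$. For a square-integrable field $U$ with $U(x)\cdot x=0$, put $\bar U=\E_\mu U$ and
\[
\Q(U)=|\bar U|^2-\sum_{i<i'}\big(\E_\mu[x_iU_{i'}-x_{i'}U_i]\big)^2,\qquad
\mathcal E(U)=\big\|\Cov_\mu\big((U,U\cdot\delta),(\delta,|\delta|^2)\big)\big\|^2 .
\]
Then $\Q(U)\geq-2r^2\E_\mu|U|^2$. If $\varsigma>0$, then also
\begin{equation}
\label{eq:form}
\Q(U)\geq\tfrac12\varsigma^2|\bar U|^2-27r^4\varsigma^{-2}\mathcal E(U).
\end{equation}
\end{lemma}
\begin{proof}
With $T=\E_\mu[Ux^\top]$, we have $\Q=|\bar U|^2-\|T\|^2+\Tr T^2$. Let $x'$ be an independent copy of $x$, and put $U'=U(x')$ and $h=x-x'$. Since $U$ is tangent,
\[
\Q=\E\big[(U\cdot U')(1-x\cdot x')+(U\cdot x')(U'\cdot x)\big]
=\E\big[U^\top\big(\tfrac12|h|^2I-hh^\top\big)U'\big].
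\]
The matrix has operator norm $|h|^2/2\leq2r^2$, which gives the first bound.

For the second, write $T=\bar U\bar x^\top+R$ with $R=\Cov_\mu(U,x)$. Expanding, and dropping the term $(\bar x\cdot\bar U)^2\geq0$, we obtain
\[
\Q\geq\varsigma^2|\bar U|^2-2|\bar U|\big(|R\bar x|+|R^\top\bar x|\big)-2\|R\|^2 .
\]
We have $\|R\|\leq r\sqrt{\mathcal E}$. The identities $x\cdot c=1-r^2|\delta|^2/2$ and $U\cdot c=-r\,U\cdot\delta$ give $|Rc|\leq r^2\sqrt{\mathcal E}/2$ and $|R^\top c|\leq r^2\sqrt{\mathcal E}$. Since $|\bar x-c|\leq r$, it follows that $|R\bar x|+|R^\top\bar x|\leq\frac72r^2\sqrt{\mathcal E}$. Finally,
\[
7r^2|\bar U|\sqrt{\mathcal E}\leq\tfrac12\varsigma^2|\bar U|^2+25r^4\varsigma^{-2}\mathcal E,
\qquad 2r^2\mathcal E\leq2r^4\varsigma^{-2}\mathcal E,
\]
where the last inequality uses $\varsigma\leq r$.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:spread}}
Let $\pi$ be the law of $x$, and let $\pi_j$ be its posterior given $\D_j$. Integrals without a stated measure refer to the uniform law on $\Sp$. Since $\pi$ is spread, $\theta r<1$. We put $\kappa=\theta^2r^2/8$.

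\emph{Step 1: truncation and smoothing.}
Write $W_m(w)=W(m\mid w)$ and $p_m=\int W_m$, so that $b=\sum_m\int W_m\ln(W_m/p_m)$. Define
\[
\nu_m=W_m\,\mathbf 1\{W_m\leq e^kp_m\}.
\]
The negative part of $\ln(W_M/p_M)$ has expectation at most $1$. Markov's inequality therefore gives
\begin{equation}
\label{eq:lost}
\sum_m\int(W_m-\nu_m)\leq(b+1)/k .
\end{equation}
Until the last step we omit those $m$ for which $\nu_m=0$ almost everywhere. For $\tau>0$, the function $\nu_{m,\tau}=e^{\tau\Delta}\nu_m$ is smooth and positive. It satisfies $\nu_{m,\tau}\leq e^kp_m$ and $\sum_m\nu_{m,\tau}\leq1$. With $\Ent f=\int f\ln(f/\int f)$, define
\[
D(\tau)=\sum_m\Ent\nu_{m,\tau},\qquad
J(\tau)=\sum_m\int\frac{|\nabla\nu_{m,\tau}|^2}{\nu_{m,\tau}}=-D'(\tau).
\]
Put $p_m'=\int\nu_m$. The truncation removes only positive terms from $b$, so
\begin{equation}
\label{eq:D}
0\leq D(\tau)\leq D(0)\leq b+\sum_mp_m'\ln(p_m/p_m')\leq b+1 .
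\end{equation}

\emph{Step 2: the deformed performance.}
For $\gamma\in\Mob$ and given $m$, $j$, $\D_j$, let
\[
Z=\int\nu_{m,\tau}(\gamma x)\,\pi_j(dx),\qquad
Z^F=\int F(x)\,\nu_{m,\tau}(\gamma x)\,\pi_j(dx),\qquad
\Phi=\frac{|Z^F|^2}{Z+p_m/k}.
\]
Put $\varphi=Z^F/(Z+p_m/k)$, so that $|\varphi|\leq1$. As a function of $(Z^F,Z)$, the quantity $\Phi$ is smooth and has gradient $(2\varphi,-|\varphi|^2)$. In particular it is Lipschitz on $\{|Z^F|\leq Z\}$. Its Hessian is the quadratic form
\begin{equation}
\label{eq:hess}
(\dot Z^F,\dot Z)\mapsto\frac{2\,|\dot Z^F-\varphi\dot Z|^2}{Z+p_m/k}.
\end{equation}

Let $O,O'$ be independent Haar matrices. We write $\langle\cdot\rangle$ for the following operation: evaluate at $O\gamma O'$, take the expectation over $O$, $O'$ and $\D_j$, sum over $m$, and average over $j=0,\dots,k-1$. Define
\[
H(\gamma,\tau)=\langle\Phi\rangle,\qquad
H_\infty=\frac1k\sum_{j=0}^{k-1}\E\big|\E[F\mid\D_j]\big|^2 .
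\]
The function $H$ is smooth for $\tau>0$. It is invariant under left and right multiplication of $\gamma$ by $O(n)$.

\emph{Step 3: derivatives.}
For $Y$ in the Lie algebra, let $Y^R$ and $Y^L$ be the derivatives along $\gamma e^{tY}$ and $e^{tY}\gamma$. Put
\[
\mathcal C=\sum_i(B_i^R)^2-\sum_{i<i'}(K_{ii'}^R)^2,\qquad
\mathcal L=\mathcal C+\kappa e^{-2s(\gamma)}\partial_\tau .
\]
We also define
\[
\mu(dx)=\frac{\nu_{m,\tau}(\gamma x)\,\pi_j(dx)}{Z},\qquad
v=\nabla\ln(\nu_{m,\tau}\circ\gamma),\qquad
U^l=(F_l-\varphi_l)\,v,\qquad
\Omega=\frac{2Z^2}{Z+p_m/k}\leq2Z,
\]
where $l$ runs over the components of the target. If $Y$ acts as the vector field $Y(x)$, then
\begin{equation}
\label{eq:lin}
Y^RZ^F_l-\varphi_lY^RZ=Z\,\E_\mu[Y(x)\cdot U^l(x)].
\end{equation}
Applying (M1) to $\nu_{m,\tau}\circ\gamma$ gives $\mathcal CZ=0$ and $\mathcal CZ^F=0$. The chain rule, \eqref{eq:hess} and \eqref{eq:lin} then give $\mathcal C\Phi=\Omega\sum_l\Q(U^l)$. By the invariance in (M1), $\mathcal C$ commutes with the average over $O$ and $O'$. Hence
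\begin{equation}
\label{eq:CH}
\mathcal CH=\Big\langle\Omega\sum_l\Q(U^l)\Big\rangle .
\end{equation}

Again by (M1), $\partial_\tau Z=\sum(K^L_{ii'})^2Z$, and likewise for $Z^F$. Therefore
\[
\partial_\tau\Phi=\sum_{i<i'}(K^L_{ii'})^2\Phi-\frac{2}{Z+p_m/k}\sum_{i<i'}\big|K^L_{ii'}Z^F-\varphi K^L_{ii'}Z\big|^2 .
\]
The first sum has zero average over $O$, by invariance of Haar measure. For the second, note that $Y^L=(\Ad\gamma^{-1}Y)^R$ at $\gamma$. The linear functional \eqref{eq:lin} of $Y$ has squared norm $Z^2(2|\bar U^l|^2-\Q(U^l))$. By (M2),
\[
\partial_\tau H\geq-e^{2s}\Big\langle\Omega\sum_l\big(2|\bar U^l|^2-\Q(U^l)\big)\Big\rangle .
\]
Together with \eqref{eq:CH}, this yields
\begin{equation}
\label{eq:LH}
\mathcal LH\geq\langle\Omega\Gamma\rangle,\qquad
\Gamma=\sum_l\big((1+\kappa)\Q(U^l)-2\kappa|\bar U^l|^2\big).
\end{equation}

\emph{Step 4: the error term.}
Fix $x$, and evaluate at $\tilde\gamma=O\gamma O'$. By (M2) we may take $\gamma=\beta_s$. The stretch of $\tilde\gamma$ at $x$ depends only on the uniform point $O'x$. Given $O'$, the point $\tilde\gamma x$ is uniform. Hence
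\begin{equation}
\label{eq:fisher}
\mathcal J:=\sum_m\E_{O,O'}\big[\nu_{m,\tau}(\tilde\gamma x)|v(x)|^2\big]\leq16e^{-2s}J(\tau),
\end{equation}
and $\mathcal J$ does not depend on $x$. In particular, $\langle Z\,\E_\mu|v|^2\rangle=\mathcal J$. We have $\kappa\leq\min(1,r^2)/8$ and $|F-\varphi|\leq2$. The first bound of Lemma~\ref{lem:form} therefore gives, in all cases,
\begin{equation}
\label{eq:crude}
\Gamma\geq-10r^2\,\E_\mu|v|^2 .
\end{equation}

Let $p(z\mid a)$ be the density of $z=(z_1,\dots,z_j)$ given $a_1,\dots,a_j$, and put $\Lambda_j=(2\pi)^{-j/2}/p(z\mid a)$. By Bayes' formula, $\pi_j\leq\Lambda_j\pi$. Given $x$, the $z_i$ are independent centred Gaussians of variance at most $2$. Cauchy--Schwarz gives
\[
\E\Lambda_j^{1/2}\leq\big(\E e^{|z|^2/8}\big)^{1/2}\Big((2\pi)^{-j/2}\int_{\R^j} e^{-|z|^2/8}dz\Big)^{1/2}\leq2^j .
\]
Thus $\Pr[\Lambda_j>16^k]\leq2^{-k}$. We now split $\langle\Omega\Gamma\rangle$ into three cases.

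(i) Suppose $\Lambda_j>16^k$. This event depends only on $\D_j$, and $\mathcal J$ does not depend on $x$. By \eqref{eq:crude}, the contribution is at least $-20r^22^{-k}\mathcal J$.

(ii) Suppose $\Lambda_j\leq16^k$ and $Z<p_m/k^2$. Then $\Omega\leq2Z/k$, so the contribution is at least $-20r^2\mathcal J/k$.

(iii) In the remaining case, $\mu\leq k^2e^k16^k\pi\leq\frac12e^{5k}\pi$. Since $\pi$ is spread, $\mu$ gives mass at most $1/2$ to $B(\bar x,\theta r)$. Its variance is therefore at least $\theta^2r^2/2=4\kappa$. By \eqref{eq:form}, the terms in $|\bar U^l|^2$ have a nonnegative total coefficient, and
\[
\Gamma\geq-108r^2\theta^{-2}\sum_l\mathcal E(U^l),\qquad
\sum_l\mathcal E(U^l)\leq2\sum_l\mathcal E(F_lv)+2\mathcal E(v).
\]
Fix $m$, $\tilde\gamma$ and $\tau$, and let $\mu_0,Z_0$ be the values of $\mu,Z$ for $j=0$. The fields $F_lv$ and $v$ do not depend on $\D_j$. If $x$ is drawn from $\mu_0$ instead of $\pi$, the law of $\D_j$ acquires the density $Z/Z_0$, and the posterior of $x$ is $\mu$. We can therefore apply Lemma~\ref{lem:pin} to $(V,V\cdot\delta)$, for $V=F_lv$ and for $V=v$. This gives
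\[
\sum_{j=0}^{k-1}\E\Big[Z\sum_l\mathcal E(U^l)\Big]\leq128\,Z_0\,\E_{\mu_0}|v|^2 .
\]
The contribution of this case is thus at least $-216\cdot128\,r^2\theta^{-2}\mathcal J/k$.

The ratio $r^2/\kappa$ is an absolute constant. Adding the three contributions and using \eqref{eq:LH} and \eqref{eq:fisher}, we obtain
\begin{equation}
\label{eq:pde}
\mathcal LH\geq-\frac{C_1}{k}\,\kappa e^{-2s}J(\tau),
\end{equation}
with $C_1$ absolute.

\emph{Step 5: the maximum principle.}
Fix $\tau_0,\epsilon>0$. On $\Mob\times[\tau_0,\infty)$, consider
\[
\Psi=H-\frac{C_1}{k}D(\tau)-\epsilon e^{-\tau}.
\]
By \eqref{eq:pde}, $\mathcal L\Psi>0$ everywhere. At a maximum of $\Psi$ we would have $(B_i^R)^2\Psi\leq0$ and $\partial_\tau\Psi\leq0$, also on the boundary $\tau=\tau_0$. Moreover, $K^R_{ii'}\Psi$ vanishes identically. This would give $\mathcal L\Psi\leq0$, so $\Psi$ attains no maximum.

We next bound $H$ at infinity. If $\nu_{m,\tau}(\tilde\gamma x)$ is replaced by a number $t_m\geq0$ independent of $x$, with $\sum_mt_m\leq1$, then $\sum_m\Phi\leq|\E[F\mid\D_j]|^2$. As $\tau\to\infty$, the function $\nu_{m,\tau}$ tends uniformly to $p'_m$. As $s\to\infty$, (M3) gives
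\[
\E\big|\nu_{m,\tau}(O\beta_sO'x)-\nu_{m,\tau}(Oe_1)\big|\to0 .
\]
This convergence is uniform in $\tau\geq\tau_0$, because the functions $\nu_{m,\tau}$ have a common Lipschitz constant. Since $\Phi$ is Lipschitz, $\limsup H\leq H_\infty$ as $s+\tau\to\infty$. Now $\Psi\leq H$, so if $\Psi$ exceeded $H_\infty$ somewhere it would attain a maximum. Hence $\Psi\leq H_\infty$ everywhere.

Take $\gamma=\mathrm{id}$, let $\epsilon\to0$ and use \eqref{eq:D}. Then let $\tau_0\to0$, noting that $\nu_{m,\tau}\to\nu_m$ in $L^1$ and that $OO'x$ is uniform. We obtain
\[
H(\mathrm{id},0)\leq H_\infty+C_1(b+1)/k .
\]

It remains to undo the truncation. Let $\tilde Z,\tilde Z^F$ be defined as $Z,Z^F$ at $\tau=0$, with $W_m$ in place of $\nu_m$. The function $|Z^F|^2/Z$ is subadditive and $|F|\leq1$, so
\[
|\tilde Z^F|^2/\tilde Z\leq|Z^F|^2/Z+(\tilde Z-Z)\leq\Phi+p_m/k+(\tilde Z-Z),
\]
where $0/0=0$. For $\gamma=G$, the sum over $m$ of the left side has expectation $\E|\E[F\mid\D_j,G,M]|^2\geq\E|\E[F\mid G,M]|^2$. By \eqref{eq:lost},
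\[
\E|\E[F\mid G,M]|^2\leq H_\infty+\frac{C_1(b+1)+b+2}{k}.
\]
Since $H_\infty\leq\E|\E[F\mid\D_k]|^2$, the proposition follows.
\hfill\qed

\paragraph{Proof of Theorem \ref{th:main}}
We may assume $b<\infty$ and $d\geq11$, because every risk is at most $1$. Revealing $|x|$ to the readout of the reservoir can only lower its risk. The quantities $b$ and $\varpi$ are averages over $|x|$. We may therefore condition on $|x|$ and rescale to $x\in\Sp$; the case $x=0$ is trivial.

Let $\sigma>0$ and $k=\lfloor d/11\rfloor$. Apply Lemma~\ref{lem:loc} to the first $10k$ blocks. Write $q_i=\Pr[\mathcal G,I=i]$, and let $\risk_i$ denote risks under the law of $(x,o)$ given this event. Given the event and $x$, the pair $(G,M)$ and the remaining blocks keep their original laws. The value of $b$ is unchanged, since it does not depend on the law of $x$ on $\Sp$. Also $\sum_iq_i\risk_i(G,M)\leq\risk(G,M)$.

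The Wiener readout computes $I=i$ and acts as if $\mathcal G$ had occurred. There are two cases.

If $r_i\geq400\sigma$, it uses $k$ further blocks to form $(y_j-a_j\cdot c_i)/r_i$, and adds Gaussian noise of variance $1-\sigma^2/r_i^2$. This produces the data \eqref{eq:z}. By Proposition~\ref{prop:spread}, the conditional risk is at most $\risk_i(G,M)+C(b+1)/k$.

If $r_i<400\sigma$, it outputs the conditional mean of $o$. Replacing $W(\cdot\mid Gx)$ by $W(\cdot\mid Gc_i)$ makes the record useless. It changes the joint law of $(o,G,M)$ by at most $\varpi(400\sigma)$ in total variation. The loss lies in $[0,4]$, so the conditional risk is at most $\risk_i(G,M)+4\varpi(400\sigma)$.

The complement of $\mathcal G$ contributes at most $8/k$. This proves \eqref{eq:main} for $\sigma>0$.

For $\sigma=0$, note that $\risk_W(d,0)\leq\risk_W(d,\sigma')$ for all $\sigma'>0$, since the readout can add noise. As $b<\infty$, almost every law $W(\cdot\mid w)$ has a density with respect to the average of these laws over $w\in\Sp$. Continuity of translations in $L^1$ on the compact group $O(n)$ then gives $\varpi(t)\to0$ as $t\to0$. Letting $\sigma'\to0$ completes the proof.
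\hfill\qed

\paragraph{Proof of Corollary \ref{co:quantum}}
Mutual information is at most the logarithm of the number of values of the record. This gives the second claim and half of the first. The other half is Holevo's bound \cite{holevo}.

For the third claim, coherent states with real amplitudes $w,w'$ have overlap $e^{-|w-w'|^2/2}$. Any processing and measurement therefore give
\[
\mathrm{TV}\big(W(\cdot\mid w),W(\cdot\mid w')\big)\leq|w-w'|,\qquad
\sum_m\big(\sqrt{W_m(w)}-\sqrt{W_m(w')}\big)^2\leq|w-w'|^2,
\]
where the sum refers to any finite quantisation of the record. The first inequality gives $\varpi(t)\leq\sqrt N\,t$. The second gives $\sum_m(\partial_e\sqrt{W_m})^2\leq1$ almost everywhere, for each unit direction $e$.

Fix $|x|=\rho$. For a Haar mask, we use the logarithmic Sobolev inequality $\Ent f^2\leq\frac{2}{n-1}\int|\nabla f|^2$ on $\Sp$ \cite{mw}. It gives $\sum_m\Ent W_m(\rho\,\cdot)\leq2\rho^2$. For a Gaussian mask with $n_g$ rows, we use $\Ent f^2\leq2\rho^2\E|\nabla f|^2$ for the law $N(0,\rho^2I_{n_g})$ \cite{gross}. It gives the bound $2\rho^2n_g$. In both cases the bound is $2\E_G|Gx|^2$. Taking the supremum over quantisations and averaging over $\rho$ gives $b\leq2N$. The remaining statements follow from Theorem~\ref{th:main}.
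\hfill\qed

\paragraph{Proof of Theorem \ref{th:memory}}
Condition on $\Sigma$, and note that $\Sigma\preceq I$. Put $F(X)=\E[o\mid X]$ and $z_j=X^\top a_j$. Let $\pi_j$ be the posterior of $X$ given $\D_j=(a_i,z_i)_{i\leq j}$. With $G_0$ a further independent standard Gaussian matrix, define, for $t\in[0,1]$,
\[
\Sigma'=\Sigma+\tfrac\eta2I,\qquad \tau_t=\tfrac\eta2(1+t),\qquad
w_t(X)=\sqrt t\,GX+\sqrt{1-t}\,G_0\Sigma'^{1/2}.
\]
For each $X$ and $t$, the rows of $w_t(X)+\sqrt{\tau_t}\,\Xi$ are independent with law $N(0,\Sigma+\eta I)$. Let $\nu_{m,\tau}(w)=\E\,W(m\mid w+\sqrt\tau\,\Xi)$, omitting outcomes of probability zero. These functions are positive and smooth, with bounded derivatives for $\tau\geq\eta/2$.

Define $Z$, $Z^F$ and $\mu$ as in the proof of Proposition~\ref{prop:spread}, with likelihood $\nu_{m,\tau_t}(w_t(X))$. For $\epsilon>0$, put
\[
\Phi=\frac{|Z^F|^2}{Z+\epsilon},\qquad \varphi=\frac{Z^F}{Z+\epsilon},\qquad
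v=(\nabla\ln\nu_{m,\tau_t})(w_t(X)),\qquad U^l=(F_l-\varphi_l)v .
\]
Let $\langle\cdot\rangle$ take the expectation over $G,G_0,\D_j$, sum over $m$ and average over $j=0,\dots,d-1$. Put $H(t)=\langle\Phi\rangle$.

The row covariance of $w_t(X)$ and $w_t(X')$ has $t$-derivative $X^\top X'-\Sigma'$. Differentiate $H$ using Gaussian integration by parts. The terms containing second derivatives of $\nu_{m,\tau}$ have coefficient $\frac12(\Sigma-\Sigma')=-\frac\eta4I$. They cancel the terms from $\dot\tau_t\,\partial_\tau\nu_{m,\tau}=\frac\eta4\Delta\nu_{m,\tau}$, where $\Delta$ is now the Euclidean Laplacian. The Hessian \eqref{eq:hess}, with $\epsilon$ in place of $p_m/k$, leaves
\[
H'(t)=\Big\langle\frac{Z^2}{Z+\epsilon}\sum_l\Big(\big\|\E_\mu[U^lX^\top]\big\|^2-\Tr\big(\bar U^l\Sigma'\bar U^{l\top}\big)\Big)\Big\rangle .
\]
Write $\E_\mu[UX^\top]=\bar U\bar X^\top+R(U)$, where $R(U)=\E_\mu[(U-\bar U)X^\top]$. By Jensen's inequality, $\bar X^\top\bar X\preceq\Sigma$. Also $(1+\eta/2)\Sigma\preceq\Sigma'$. Young's inequality now gives
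\[
H'(t)\leq\frac3\eta\Big\langle Z\sum_l\|R(U^l)\|^2\Big\rangle .
\]

We bound $R$ as in Lemma~\ref{lem:pin}. Let $V(X)$ be a fixed matrix-valued function and $V_j=\E[V\mid\D_j]$, under any prior with the given $\Sigma$. Then $R(V)=\E[(V_{j+1}-V_j)z_{j+1}a_{j+1}^\top\mid\D_j]$. For a matrix $T$ with $\|T\|=1$,
\[
\E\big[|Ta|^2|X^\top a|^2\bigm|X\big]=\Tr\Sigma+2\|TX\|^2\leq3 .
\]
Cauchy--Schwarz gives $\sum_j\E\|R(V)\|^2\leq3\E\|V\|^2$. Apply this to $F_lv$ and to $v$, with the same change of measure as in case (iii) of Step 4. We obtain
\[
H'(t)\leq\frac{36}{\eta d}\,\big\langle Z\,\E_\mu\|v\|^2\big\rangle .
\]

For fixed $X$, draw $M\sim W(\cdot\mid w_t+\sqrt{\tau_t}\,\Xi)$. Then $v=\E[\Xi\mid w_t,M]/\sqrt{\tau_t}$ at $m=M$. The relative entropy of a law with respect to the standard Gaussian is at least half the squared norm of its mean. Hence
\[
\big\langle Z\,\E_\mu\|v\|^2\big\rangle\leq\frac{2}{\tau_t}I(\Xi;M\mid w_t)\leq\frac{2b}{\tau_t}\leq\frac{4b}{\eta},
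\]
and $H(1)\leq H(0)+144b/(\eta^2d)$.

At $t=0$ the likelihood does not depend on $X$, so $H(0)\leq\E|\E[F\mid\D_d]|^2$. At $t=1$ it is the likelihood of the reservoir, so $\liminf_{\epsilon\to0}H(1)\geq\E|\E[F\mid G,M]|^2$. Averaging over $\Sigma$ proves the theorem.
\hfill\qed

\paragraph{Proof of Proposition \ref{prop:tight}}
Take a Haar mask and $M=Gx+\xi/\sqrt n$, with $\xi\sim N(0,I_n)$. The capacity of the Gaussian channel gives $b\leq(n/2)\ln2$. The readout $G^\top M/2$ has error $1/2$. For the Wiener architecture, the conditional mean of $x$ is its projection onto the span of the $a_j$. Thus $\risk_W(d,0)=1-d/n\geq3/4$.
\hfill\qed

\paragraph{Proof of Proposition \ref{prop:trained}}
Let $\Pi$ project onto the first $n/2$ coordinates. Measuring $G\Pi G^\top$ on the state $Gx$ reveals $o$, which proves the second claim.

For the first, let $P_\pm$ be the law of $(A,Ax)$ given $o=\pm1$. Let $P_0$ be the law in which $Ax$ is replaced by an independent standard Gaussian vector. For the noisy outputs $\lambda Ax+\sqrt{1-\lambda^2}\,\xi$, with $0<\lambda<1$, Mehler's formula shows that the second moment of the likelihood ratio is $\E(1-\lambda^2x\cdot x')^{-d}$. Here $x,x'$ are independent and uniform on the unit sphere of $\R^{n/2}$.

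The variable $(1-x\cdot x')/2$ has the Beta law with both parameters $\alpha=(n-2)/4$. Suppose $d^2\leq\alpha/2$, and let $\lambda\to1$. Lower semicontinuity of the $\chi^2$ divergence gives
\[
1+\chi^2(P_\pm\|P_0)\leq\E(1-x\cdot x')^{-d}=\prod_{i=1}^d\Big(1+\frac{i}{2\alpha-2i}\Big)\leq e^{d^2/\alpha}.
\]
Writing $p_\pm$ for the densities, we obtain
\[
1-\risk_W(d,0)=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\,dP_0\leq\int(\sqrt{p_+}-\sqrt{p_-})^2dP_0\leq4\big(e^{d^2/\alpha}-1\big)\leq\frac{Cd^2}{n}.
\]
For $d^2>\alpha/2$ the last bound on $1-\risk_W(d,0)$ is trivial. Theorem~\ref{th:main} now gives $1-\risk(G,M)\leq Cd^2/n+C(b+1)/d$ for all $d$. Choose $d=\lceil(n(b+1))^{1/3}\rceil$.
\hfill\qed

\begin{thebibliography}{99}
\bibitem{jaeger} H. Jaeger, The ``echo state'' approach to analysing and training recurrent neural networks, GMD Report 148 (2001).
\bibitem{maass} W. Maass, T. Natschl\"ager, and H. Markram, Real-time computing without stable states, Neural Comput. \textbf{14}, 2531 (2002).
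\bibitem{fujii} K. Fujii and K. Nakajima, Harnessing disordered-ensemble quantum dynamics for machine learning, Phys. Rev. Appl. \textbf{8}, 024030 (2017).
\bibitem{mujal21} P. Mujal \emph{et al.}, Opportunities in quantum reservoir computing and extreme learning machines, Adv. Quantum Technol. \textbf{4}, 2100027 (2021).
\bibitem{boyd} S. Boyd and L. Chua, Fading memory and the problem of approximating nonlinear operators with Volterra series, IEEE Trans. Circuits Syst. \textbf{32}, 1150 (1985).
\bibitem{nokkala21} J. Nokkala \emph{et al.}, Gaussian states of continuous-variable quantum systems provide universal and versatile reservoir computing, Commun. Phys. \textbf{4}, 53 (2021).
\bibitem{bb} A. Benavoli and F. Binder, Quantum Wiener architecture for quantum reservoir computing, arXiv:2601.04812 (2026).
\bibitem{dambre} J. Dambre, D. Verstraeten, B. Schrauwen, and S. Massar, Information processing capacity of dynamical systems, Sci. Rep. \textbf{2}, 514 (2012).
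\bibitem{hu} F. Hu \emph{et al.}, Tackling sampling noise in physical systems for machine learning applications: Fundamental limits and eigentasks, Phys. Rev. X \textbf{13}, 041020 (2023).
\bibitem{kim} M. J. Kim, J. Bang, and T. Kim, The power of quantum reservoir computing, arXiv:2611.38598 (2026).
\bibitem{mujal23} P. Mujal \emph{et al.}, Time-series quantum reservoir computing with weak and projective measurements, npj Quantum Inf. \textbf{9}, 16 (2023).
\bibitem{nca} J. Nokkala, F. Centrone, and F. Arzani, A hidden bottleneck in classical and quantum linear reservoir computing, arXiv:2605.29071 (2026).
\bibitem{lnw} Y. Li, H. L. Nguyen, and D. P. Woodruff, Turnstile streaming algorithms might as well be linear sketches, in \emph{Proc. STOC} (2014).
\bibitem{hly} K. Hosseini, S. Lovett, and G. Yaroslavtsev, Optimality of linear sketching under modular updates, in \emph{Proc. CCC} (2019), arXiv:1809.09063.
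\bibitem{kmsy} S. Kannan, E. Mossel, S. Sanyal, and G. Yaroslavtsev, Linear sketching over $\mathbb F_2$, in \emph{Proc. CCC} (2018).
\bibitem{raz} R. Raz, Exponential separation of quantum and classical communication complexity, in \emph{Proc. STOC} (1999).
\bibitem{kr} B. Klartag and O. Regev, Quantum one-way communication can be exponentially stronger than classical communication, in \emph{Proc. STOC} (2011).
\bibitem{gs} D. Gosset and J. Smolin, A compressed classical description of quantum states, in \emph{Proc. TQC} (2019).
\bibitem{montanari} A. Montanari, Estimating random variables from random sparse observations, Eur. Trans. Telecommun. \textbf{19}, 385 (2008).
\bibitem{eldan} R. Eldan, Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, Probab. Theory Relat. Fields \textbf{176}, 737 (2020).
\bibitem{gpw} M. G\"o\"os, T. Pitassi, and T. Watson, Query-to-communication lifting for BPP, in \emph{Proc. FOCS} (2017).
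\bibitem{barbier} J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborov\'a, Optimal errors and phase transitions in high-dimensional generalized linear models, Proc. Natl. Acad. Sci. USA \textbf{116}, 5451 (2019).
\bibitem{gkkrw} D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf, Exponential separations for one-way quantum communication complexity, with applications to cryptography, in \emph{Proc. STOC} (2007).
\bibitem{knapp} A. W. Knapp, \emph{Lie Groups Beyond an Introduction}, 2nd ed. (Birkh\"auser, 2002).
\bibitem{holevo} A. S. Holevo, Bounds for the quantity of information transmitted by a quantum communication channel, Probl. Inf. Transm. \textbf{9}, 177 (1973).
\bibitem{mw} C. E. Mueller and F. B. Weissler, Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere, J. Funct. Anal. \textbf{48}, 252 (1982).
\bibitem{gross} L. Gross, Logarithmic Sobolev inequalities, Am. J. Math. \textbf{97}, 1061 (1975).
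\end{thebibliography}

\end{document}
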